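# Diffusing priors and spurious predictive variables in structured logistic-normal mixture models without subgroups

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spike and slab priors with a diffusing slab select prognostic and predictive variables consistently in structured logistic-normal mixture models, provided that two subgroups exist. We study the posterior when the treatment effect is the same for everyone. For bounded, centered covariates, we show that a diffuse slab stops penalizing spurious predictive variables. If the logistic coefficients have a common prior standard deviation $\tau$ bounded away from zero, and $\log p=o(\sqrt n)$, strong selection consistency holds if and only if $\tau=o(\log n)$. Beyond this threshold, for exchangeable covariates, the posterior of the number of spurious variables converges to a Poisson law tilted by explicit Gaussian probabilities. We also find the exact exponent of the posterior odds, and a second threshold at $\log p\asymp\sqrt n$, beyond which a fixed slab can fail too. A separate prior scale for the logistic intercept restores consistency, with or without subgroups, for $\log p=o(n)$.

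**Keywords and phrases:** Bayesian variable selection, diffusing prior, homogeneity, predictive variable, singular model, subgroup analysis.

## 1. Introduction

Subgroup analysis distinguishes prognostic variables, which affect the response under either treatment, from predictive variables, which indicate who benefits. The mixture model of Shen and He [14] places the former in a linear regression and the latter in a logistic model for a latent subgroup label. Zhang, Narisetty, He and Shen [17] put spike and slab priors on both parts and proved strong selection consistency in high dimensions: the posterior probability of the true model tends to one. Their theorem assumes that the two subgroups have different treatment effects. They examined the case of no subgroups by simulation, and found that variables rarely passed the inclusion threshold. We ask whether the posterior concentrates on the true model in that case.

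One might expect it to. Following [10, 11], the slab variance in [17] grows with the dimension, and a diffuse prior usually favors the smaller model [2]. In the mixture model, however, a large logistic intercept empties one subgroup and thereby fits homogeneous data. The subgroup stays empty when slopes of comparable size are added, so those slopes pay only a constant penalty.

Shen and He [14] and Takeishi [15] developed frequentist tests for the existence of subgroups, the latter in high dimensions. Overfitted mixtures have the nonstandard rate $n^{-1/4}$ [3], and their marginal likelihoods under a fixed prior are described by singular learning theory [16, 5]. Rousseau and Mengersen [13] showed that the prior on the weights decides whether redundant components empty or merge. Kariya and Watanabe [8] derived limits of Bayes factors for homogeneity under shrinking priors, without covariates. Bariletto et al. [1] obtained contraction rates for over-specified mixtures of experts on compact parameter spaces of fixed dimension. Ohnishi and Li [12] noted that the posterior of a change plane is driven by the prior when heterogeneity is absent, and excluded this case from their theory. Solid angles, which appear in our limit law, also arise for diffuse priors in logistic regression with separable observed labels [4]. To our knowledge, no earlier result describes the posterior of the predictive set under homogeneity.

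This paper makes four contributions. First, we characterize the prior scales that give strong selection consistency under homogeneity. The slab required in [17] falls outside this range whenever $p\ge\sqrt n$. Second, we identify the limiting posterior when the slab is too wide. Third, we find the exponent of the posterior odds. Finally, we show that changing the variance of one coefficient repairs the method.

The failure concerns posterior model probabilities. In our limit law every marginal inclusion probability tends to zero, so there is no conflict with the simulations in [17].

Section 2 gives the model and priors, and Section 3 states the results. Section 4 applies them to prior calibration, and Section 5 discusses their scope. Proofs are in Appendix A.

## 2. Methodology

### 2.1. Structured logistic-normal mixture models

We observe $n$ independent copies of $(y,z,x,t)$, where $t\in\{0,1\}$ is the treatment. The vector $z$ consists of an intercept and $p_1$ prognostic candidates, and $x$ consists of $p_2$ predictive candidates. Let $p=p_1+p_2$ and $\pi(u)=e^u/(1+e^u)$. The model is

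$$
y=z^T\beta+t\{\delta\alpha_1+(1-\delta)\alpha_2\}+\sigma\epsilon,\qquad P(\delta=1\mid x,z,t)=\pi(a+x^T\gamma),\tag{1}
$$

where $\delta\in\{0,1\}$ is latent and $\epsilon\sim N(0,1)$ is independent of $(x,z,t,\delta)$.

A model is a pair $I=(J,S)$ of prognostic and predictive index sets. Both intercepts are always included, as in the fitted models of [17, Section 5], and $\beta_J$ includes the intercept. We call $\Gamma=(S,a,\gamma)$ the *gate*, write $\theta$ for the full parameter, and mark true values with a star. *Homogeneity* means $\alpha_1^*=\alpha_2^*=:\alpha^*$, and the true model is then $I^*=(J^*,\emptyset)$.

### 2.2. Variable selection priors

Under the prior $\Pi$, variables enter $J$ and $S$ independently with probabilities $q_\beta$ and $q_\gamma$, and $\sigma^2$ has a fixed inverse gamma distribution. Given these, the included coefficients are independent, with

$$
\beta_j\sim N(0,\sigma^2\tau_\beta^2),\quad \alpha_1,\alpha_2\sim N(0,\sigma^2\sigma_\alpha^2),\quad \gamma_j\sim N(0,\tau^2),\quad a\sim N(0,\nu^2).
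$$

Here $\sigma_\alpha$ is fixed, while $q_\beta,q_\gamma,\tau_\beta,\tau,\nu$ may depend on $n$. The prior of [17] is the case $\nu=\tau$. Its spike integrates out, because excluded coefficients do not enter the likelihood, so we set those coefficients to zero.

As in [17], the posterior is restricted to models with $|J|+|S|\le m_n$. We impose no bound on the coefficients. Both the prior and the likelihood are invariant under the label switch $(\alpha_1,\alpha_2,a,\gamma)\mapsto(\alpha_2,\alpha_1,-a,-\gamma)$.

## 3. Theoretical results

### 3.1. Reparameterization and marginal posterior distribution

Put $\Delta=\alpha_1-\alpha_2$. Let $P_\theta$ be the law of one observation, $P_*$ the true law, and $\ell_\theta=dP_\theta/dP_*$. Given the data $Y$, the posterior is proportional to

$$
N(A)=\int_{A\cap\{|J|+|S|\le m_n\}}\prod_{i=1}^n\ell_\theta(y_i,z_i,x_i,t_i)\,d\Pi(\theta).
$$

With $d=|J^*|+1$ and $L=\frac12\log n$, define

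$$
D_n=\Pi(J=J^*)\,\tau_\beta^{-d}n^{-(d+2)/2},\qquad \rho_n=\sqrt{\log(np_2)/n},
$$

$$
\psi(u)=e^{-(L-u)_+/2},\qquad H_n=\mathbb E\,\psi(|a|)\in[n^{-1/4},1].
$$

Expectations of functions of the gate are taken under the prior. For a given gate, let $w=P(\delta=1)$ and $K=\max_{j\le p_2}|\mathrm{Cov}(x_j,\delta)|$, and set

$$
W=\min\Big\{1,\ \{\sqrt n\,w(1-w)\}^{-1/2},\ \rho_n/K\Big\}.
$$

This quantity bounds the range of values of $\Delta$ that homogeneous data leave plausible. Larger values either inflate the variance in the treated arm or correlate the residuals with a covariate.

### 3.2. Main results

Notation: $\|\cdot\|$ is the Euclidean norm, and $\lesssim$ denotes inequality up to a constant. We write $X_n\gtrsim_P c_n$ if $c_n/X_n=O_P(1)$. The variables $g,g_0,g_1,\dots$ are independent standard normal.

**Condition 1.** $p_1,p_2,m_n\to\infty$ and $m_n\log(np)=o(n)$.

**Condition 2.** The vectors $x$ and $z$ are initial segments of two fixed, possibly overlapping, random sequences bounded by a constant $B$, and $\mathbb Ex=0$. There is $c_0>0$ such that

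$$
P(|v^TX|\ge c_0\|v\|)\ge c_0\quad\text{for all }v,
$$

both for $X=z$ and for $X=(1,x^T)^T$. The treatment is independent of $(x,z)$, with fixed $P(t=1)\in(0,1)$. The data follow (1), and the true nonzero parameters do not depend on $n$.

**Condition 3.** $p_1q_\beta\asymp1$ and $p_2q_\gamma\to\lambda\in(0,\infty)$. Moreover, $\tau_\beta\gtrsim1$, $1\lesssim\nu\le\tau$, and $\log(\tau_\beta\tau)=O(\log(np))$.

Condition 1 allows $\log p=o(n)$ with the choice $m_n=(n/\log p)^{1/2}\wedge p$ of [17]. The inequality in Condition 2 is the small-ball condition [9]. It plays the role of a lower eigenvalue bound, and holds for independent bounded covariates with variances bounded below. Condition 3 covers both the theoretical and the default priors of [17] when $p_1=p_2$.

The following two lemmas bound the posterior mass from above and below.

**Lemma 3.1.** *Under Conditions 1–3 and homogeneity, for any sets $G_n$ of gates,*

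$$
N(\Gamma\in G_n)=O_P\big(D_n\{\mathbb E[W;G_n]+n^{-1}\}\big).
$$

*The total mass of $N$ is $O_P(D_nH_n)$, and $N(J\ne J^*)=o_P(D_nH_n)$.*

**Lemma 3.2.** *Under Conditions 1–3 and homogeneity:*

*(a) $N(I=I^*)\gtrsim_P D_nH_n$.*

*(b) $N(|S|=1)\gtrsim_P D_n\,\mathbb E\,\psi^2\big((|a|-B\tau|g|)_+\big)$.*

*(c) If the $x_j$ are pairwise independent and $\log p_2\gtrsim\sqrt n$, then $N(|S|=1)\gtrsim_P D_nn^{-1/4}$.*

**Theorem 3.3.** *Under Conditions 1–3 and homogeneity, $\Pi(J=J^*\mid Y)\xrightarrow{P}1$. Furthermore, $\Pi(I=I^*\mid Y)\xrightarrow{P}1$ provided that*

$$
\text{(i)}\quad \nu=o(\tau\vee\log n),\qquad\qquad \text{(ii)}\quad \frac1\nu\wedge\frac{\log p_2}{\sqrt n}\to0 .
$$

*Condition (i) is necessary for this conclusion. Condition (ii) is necessary if the $x_j$ are pairwise independent.*

For a common scale $\nu=\tau$ and $\log p_2=o(\sqrt n)$, consistency is therefore equivalent to $\tau=o(\log n)$. For independent covariates and $\log p_2\gtrsim\sqrt n$, it is equivalent to $1\ll\tau\ll\log n$.

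To describe what happens beyond the upper threshold, let $\mathcal X_k$ be the support of $(x_1,\dots,x_k)$. For $\kappa\ge0$, define

$$
\omega_k=P\Big(|g_0|>\kappa+\max_{u\in\mathcal X_k}\sum_{j=1}^kg_ju_j\Big),\qquad \omega_0=P(|g_0|>\kappa).
$$

**Theorem 3.4.** *Assume Conditions 1–3 and homogeneity. Suppose that the $x_j$ are exchangeable, $\nu=\tau$, and $(\log n)/(2\tau)\to\kappa\in[0,\infty)$. Let $Q_n$ be the distribution with $Q_n(S)\propto\Pi(S)\,\omega_{|S|}$. Then*

$$
\sum_S|\Pi(S\mid Y)-Q_n(S)|\xrightarrow{P}0 .
$$

*In particular, $\max_j\Pi(j\in S\mid Y)\xrightarrow{P}0$, and for every $k\ge0$,*

$$
\Pi(|S|=k\mid Y)\xrightarrow{P}\frac{\lambda^k\omega_k/k!}{\sum_{l\ge0}\lambda^l\omega_l/l!}.
$$

The limit is the prior conditioned on one subgroup having probability below $n^{-1/2}$ at every covariate value. Asymptotically, the data say nothing else about $S$. For $\kappa=0$, $\omega_k$ is the normalized solid angle of the set of affine functions that do not change sign on $\mathcal X_k$.

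We next consider the posterior odds $\mathrm{PO}_n=\Pi(S\neq\emptyset\mid Y)/\Pi(S=\emptyset\mid Y)$.

**Theorem 3.5.** *Assume Conditions 1–3 and homogeneity.*

*(a) If $\nu=\tau$, $\tau^2/\log n\to s\in[0,\infty]$ and $\log p_2=n^{o(1)}$, then $\mathrm{PO}_n=n^{-\Lambda(s)+o_P(1)}$, where*

$$
\Lambda(s)=\begin{cases}1/4-3s/8,&0\le s\le1/2,\\ (1-s)^2/(8s),&1/2\le s\le1,\\ 0,&s\ge1.\end{cases}
$$

*(b) For every choice of the scales, $\mathrm{PO}_n\gtrsim_P n^{-1/2}$. If $\nu\gtrsim\log n$ and $\tau\gtrsim\sqrt n\,\nu$, then $\mathrm{PO}_n=O_P(\rho_n)$.*

Thus widening a common scale weakens the evidence against spurious variables, and no common scale improves on the exponent $1/4$. Separate scales attain the best rate in this family of priors, up to the factor $\sqrt{\log(np_2)}$.

The last result checks that these priors remain consistent when subgroups exist.

**Proposition 3.6.** *Under Conditions 1–3, if $\alpha_1^*\ne\alpha_2^*$ and $I^*=(J^*,S^*)$ is the true support, then $\Pi(I=I^*\mid Y)\xrightarrow{P}1$.*

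## 4. Application to prior calibration

Take $p_1=p_2$. Condition 3 of [17] sets $\nu=\tau$ and $n\tau^2\asymp n\vee p^{2+2\tilde C}$ for a constant $\tilde C>0$. By Theorem 3.3, this prior is consistent under homogeneity exactly when $p^{1+\tilde C}=o(\sqrt n\log n)$.

The default in [17, equation (5)] is $\nu=\tau=1\vee p/(20\sqrt n)$, with $\lambda=10$. It is consistent exactly when $p=o(\sqrt n\log n)$. Suppose instead that $p\gg\sqrt n\log n$ and that the $x_j$ are independent and uniform on $[-1,1]$. Then $\kappa=0$ and $\omega_k=P(|g_0|>|g_1|+\dots+|g_k|)$, so

$$
\omega_0=1,\qquad\omega_1=\tfrac12,\qquad\omega_2=\frac{\arcsin(1/3)}{\arcsin(1)}\approx0.216 .
$$

The limiting posterior probability of the true model is at most $(1+10\omega_1+50\omega_2)^{-1}<0.06$.

Either slab can be kept if the intercept is given the scale $\nu=\tau\wedge\sqrt{\log n}$. Both (i) and (ii) then hold, so the posterior is consistent with or without subgroups. The choice $\nu=\log n$, $\tau\ge\sqrt n\log n$ also gives the rate in Theorem 3.5(b). In the Gibbs sampler of [17], a separate $\nu$ changes one diagonal entry of the prior precision matrix.

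## 5. Discussion

Without subgroups, a diffuse slab penalizes a predictive variable through the size of its slope relative to the intercept. Inflating both scales together leaves this ratio unchanged, which explains both the failure and the repair.

Our results are asymptotic and assume that the logistic intercept is always included. Boundedness of the covariates is used to prove inconsistency, and centering is used to prove consistency. We have not treated unbounded or uncentered covariates. Proposition 3.6 concerns fixed signals, whereas [17] allows coefficients that tend to zero.

## Appendix A: Proof of main results

Positive constants $c,C$ do not depend on $n$ or $\theta$ and may change from line to line. By Condition 3, $\mathbb E|S|$ is bounded, both $\Pi(S=\emptyset)$ and $\Pi(|S|=1)$ are bounded below, and $\Pi(J\supseteq J^*)\lesssim\Pi(J=J^*)$. For any event $E$ determined by the data, Fubini's theorem gives

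$$
\mathbb E_*[N(A)1_E]\le\int_AP_\theta^n(E)\,d\Pi(\theta).\tag{2}
$$

The following technical lemmas are proved in Appendices A.7 and A.8.

**Lemma A.1.** *For every $A>0$ there are $\eta_n\to0$ such that $\Theta_n=\{\theta:\mathrm{TV}(P_\theta,P_*)\le\eta_n\}$ satisfies $N(\Theta_n^c)=o_P((np)^{-A})$. Uniformly on $\Theta_n$, $\|\beta-\beta^*\|+|\sigma-\sigma^*|\to0$.*

*If $\alpha_1^*\ne\alpha_2^*$, then, uniformly on $\Theta_n$ and up to the label switch, $\|\theta-\theta^*\|\to0$, and $z^T(\beta-\beta^*)$ and $x^T(\gamma-\gamma^*)$ tend to zero in probability.*

**Lemma A.2.** *If $S=\emptyset$, then $W\le2\psi(|a|)$. If $|S|=k\ge1$, put $c_1=c_0^2/4$ and $U=(|a|-c_1\|\gamma\|)_+$. Then*

$$
W\le Ck\,\psi(U),\qquad W\le\frac{Ck\,\rho_ne^{U}}{1\wedge\|\gamma\|}.\tag{3}
$$

*In particular, $\mathbb EW\lesssim H_n$.*

When integrating (3), we bound $\|\gamma\|$ below by the absolute value of one included coordinate. This has the law of $\tau|g|$, independently of $(a,S)$.

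### A.1. Proof of Lemma 3.1

Choose $A$ in Lemma A.1 so that $(np)^{-A}\le D_n/n$. It then suffices to consider $J\supseteq J^*$ and $\sigma\in\Sigma:=[\sigma^*/2,2\sigma^*]$.

Let $n_0,n_1$ be the sizes of the control and treated arms. Let $Z_0$ be the $n_0\times d$ control design matrix of $J^*$. Denote by $\hat\beta$ and $\hat\sigma^2$ the least squares coefficient and the mean squared residual from regressing the control responses on $Z_0$. Put $r=y-z^T\beta^*-t\alpha^*$, and write $\mathrm{mean}_1,\mathrm{var}_1,\mathrm{cov}_1$ for empirical moments in the treated arm.

Let $E$ be the event that $n_0,n_1,\lambda_{\min}(Z_0^TZ_0)\ge cn$, that $\max_j|\mathrm{cov}_1(x_j,r)|\le R\rho_n$, and that

$$
|\hat\sigma-\sigma^*|,\quad\|\hat\beta-\beta^*_{J^*}\|,\quad|\mathrm{var}_1(r)-\sigma^{*2}|,\quad|\mathrm{mean}_1(r)|
$$

are all at most $R/\sqrt n$. Under $P_*$, $r$ is Gaussian and independent of $(x,z,t)$. Hence, for small $c$, $\liminf_nP_*^n(E)\to1$ as $R\to\infty$. Fix $R$; constants may now depend on it.

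The right side of (2) is a probability in the experiment that draws $\theta$ from $\Pi$ and then draws the data from (1). In this experiment, condition on $J$, $\Gamma$, $\phi=\beta_{J\setminus J^*}/\sigma$ (without the intercept), and all $(x_i,z_i,t_i,\delta_i,\epsilon_i)$. These are independent of $\zeta=(\sigma,\beta_{J^*},\Delta,\alpha_2)$, whose density on $\{\sigma\in\Sigma\}$ is at most $C\tau_\beta^{-d}e^{-c\Delta^2}$. The event $E$ restricts the coordinates of $\zeta$ successively.

1. The statistic $\hat\sigma$ is a fixed multiple of $\sigma$. Hence $\sigma\in\Sigma$ lies in an interval of length $O(n^{-1/2})$.
2. Given $\sigma$, the difference $\hat\beta-\beta_{J^*}$ is fixed. Hence $\beta_{J^*}$ lies in a ball of volume $O(n^{-d/2})$.
3. Given $(\sigma,\beta_{J^*})$, $\mathrm{var}_1(r)$ is quadratic in $\Delta$ with leading coefficient $\mathrm{var}_1(\delta)$, and $\mathrm{cov}_1(x_j,r)$ is affine in $\Delta$ with slope $\mathrm{cov}_1(x_j,\delta)$. Neither involves $\alpha_2$. A monic quadratic has absolute value at most $h$ on a set of measure at most $2\sqrt{2h}$. Taking $j$ to attain $K$, the integral of $e^{-c\Delta^2}$ over the permitted values of $\Delta$ is therefore $O(\hat W)$, where
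$$
\hat W=\min\big\{1,\ \{\sqrt n\,\mathrm{var}_1(\delta)\}^{-1/2},\ \rho_n/|\mathrm{cov}_1(x_j,\delta)|\big\}.
$$
4. Given the other coordinates, the bound on $\mathrm{mean}_1(r)$ confines $\alpha_2$ to an interval of length $2R/\sqrt n$.

Consequently,

$$
P(E,\ \sigma\in\Sigma\mid\text{conditioning variables})\le C\tau_\beta^{-d}n^{-(d+2)/2}\,\hat W\,1\{n_1\ge cn\}.\tag{4}
$$

If we also require $|\Delta|>R'$, the same bound holds with $e^{-cR'^2}$ in place of $\hat W$.

Put $v=w(1-w)$. Given the gate and treatments with $n_1\ge cn$, Chebyshev's inequality yields

$$
P\{\mathrm{var}_1(\delta)<v/4\}\le\frac C{nv},\qquad P\{|\mathrm{cov}_1(x_j,\delta)|<K/2\}\le\frac C{nK^2}.
$$

Since $1\wedge(nv)^{-1}\le(\sqrt n\,v)^{-1/2}$ and $1\wedge(nK^2)^{-1}\le\rho_n/K$, we obtain

$$
\mathbb E[\hat W\,1\{n_1\ge cn\}\mid\Gamma]\le CW.\tag{5}
$$

The first assertion follows from (2), (4), (5) and Markov's inequality. Lemma A.2 then bounds the total mass.

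Finally, on $\Theta_n$ we have $\|\phi\|\le b_n$ for some $b_n\to0$. For $J\supsetneq J^*$ this has conditional prior probability $O(b_n)$, and $\phi$ is independent of $(\hat W,n_1)$. Thus $N(J\neq J^*)=O_P(b_nD_nH_n)+o_P(D_n/n)$. □

### A.2. Proof of Lemma 3.2

We use the second moment method familiar from minimax testing [7]. Under $P_\theta$, given $(x,z,t,\delta)$, the variable $r/\sigma^*$ is $N(m,\tilde\sigma^2)$, where $\tilde\sigma=\sigma/\sigma^*$ and

$$
\sigma^*m=z^T(\beta-\beta^*)+t(\bar\alpha-\alpha^*)+t\Delta(\delta-w),\qquad\bar\alpha=\alpha_2+w\Delta .
$$

For $\tilde\sigma^2<2$, the density ratio of $N(m,\tilde\sigma^2)$ to $N(0,1)$ is a smooth function of $(m,\tilde\sigma)$ with values in $L^2(N(0,1))$. Write it as $1+mr/\sigma^*$ plus a remainder. The remainder is orthogonal to $1$ and $r$, because $N(m,\tilde\sigma^2)$ has mass one and mean $m$. By Taylor's theorem, its norm is $O(m^2+|\tilde\sigma-1|)$ for bounded $m$ and $\tilde\sigma$ near one. Averaging over $\delta$ gives

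$$
\mathbb E_*[\ell_\theta\ell_{\theta'}]\le1+\mathbb E[\bar m\bar m']+Ce(\theta)e(\theta'),\tag{6}
$$

where $\bar m=\mathbb E(m\mid x,z,t)$ and $e(\theta)=\operatorname{ess\,sup}\mathbb E(m^2\mid x,z,t)+|\tilde\sigma-1|$.

For $\eta\in(0,1)$, a set $G$ of gates with $|S|\le1$, and a function $f(\Gamma)\in(0,1]$, let $\mathcal A$ be the set on which

$$
J=J^*,\quad\Gamma\in G,\quad|\Delta|\le\eta f,\quad\|\beta-\beta^*\|\vee|\bar\alpha-\alpha^*|\vee|\sigma-\sigma^*|\le\eta/\sqrt n .
$$

The map $(\alpha_1,\alpha_2)\mapsto(\bar\alpha,\Delta)$ preserves area, so $\Pi(\mathcal A)\ge c\eta^{d+3}D_n\mathbb E[f;G]$.

The ratio $N(\mathcal A)/\Pi(\mathcal A)$ has mean one. Its second moment is the average of $(\mathbb E_*\ell_\theta\ell_{\theta'})^n$ over independent $\theta,\theta'\sim\Pi(\cdot\mid\mathcal A)$. In each case we show that this is at most $e^{C\eta^2}+o(1)$ for small $\eta$. The ratio then exceeds $1/2$ with probability at least $1-4(e^{C\eta^2}-1)-o(1)$. Since $\eta$ is arbitrary, it follows that

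$$
N(J=J^*,\Gamma\in G)\gtrsim_PD_n\mathbb E[f;G].
$$

Let $u=(|a|-B\|\gamma\|)_+$ and $\pi_x=\pi(a+x^T\gamma)$. Either $\pi_x$ or $1-\pi_x$ is at most $e^{-u}$ on the whole support of $x$. Hence

$$
|\pi_x-w|\le e^{-u},\qquad\mathbb E\{(\delta-w)^2\mid x\}\le2e^{-u}.
$$

Note also that $\psi^2(u)e^{-u}\le n^{-1/2}$.

*Parts (a) and (b).* For (a), take $G=\{S=\emptyset\}$ and $f=\psi(|a|)$; here $\pi_x=w$. For (b), take $G=\{|S|=1\}$ and $f=\psi^2(u)$. In both cases $|\bar m|$ and $e(\theta)$ are at most $C\eta/\sqrt n$. So (6) is at most $1+C\eta^2/n$, as required.

*Part (c).* By pairwise independence and Bessel's inequality, $\sum_j\mathrm{Var}\{\mathbb E(z_l\mid x_j)\}\le B^2$ for each $l$. Thus all but $O(n)=o(p_2)$ indices $j$ satisfy $\mathrm{Var}\{\mathbb E(z_l\mid x_j)\}\le1/n$ for every $l\in J^*$. Let $G$ consist of the gates with $S=\{j\}$ for such a $j$, and take $f=n^{-1/4}$.

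Then $e(\theta)\le C\eta/\sqrt n$, and $|\mathrm{Cov}(z_l,\pi_x)|\le n^{-1/2}$ for $l\in J^*$. If $S\ne S'$, the two gate probabilities are uncorrelated, so $\mathbb E[\bar m\bar m']\le C\eta^2/n$. If $S=S'$, then $\mathbb E[\bar m\bar m']\le C\eta^2/\sqrt n$. The second moment is therefore at most

$$
e^{C\eta^2}+2p_2^{-1}e^{C\eta^2\sqrt n},
$$

and the last term tends to zero for small $\eta$. □

### A.3. Proof of Theorem 3.3

The assertion about $J$ follows from Lemmas 3.1 and 3.2(a). For sufficiency, it remains to show that $\mathbb E[W;S\ne\emptyset]=o(H_n)$. By passing to subsequences, we need only consider two cases.

*Case 1: $\nu\to\infty$, and either $\nu=o(\tau)$ or $\nu=o(\log n)$.* By (3) and dominated convergence, it suffices to prove that $\mathbb E\psi((|a|-h)_+)=o(H_n)$ for $h=c_1\tau|g|$ with $g\ne0$ fixed. Shifting the Gaussian density gives

$$
\mathbb E\psi((|a|-h)_+)\le\psi(0)+\mathbb E\Big[\psi(|a|)\exp\Big(-\frac{h|a|}{\nu^2}-\frac{h^2}{2\nu^2}\Big)\Big].
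$$

The first term is $o(H_n)$, because $H_n\gtrsim\psi(\nu)=\psi(0)e^{(\nu\wedge L)/2}$. If $\nu=o(\tau)$, the second term is $o(H_n)$ because $h/\nu\to\infty$.

If $\nu=o(\log n)$, fix $A>0$. Since $\tau\ge\nu$, the second term is at most $\psi(A\nu)+e^{-c_1|g|A}H_n$. For large $n$ we have $(A+1)\nu\le L$, and so

$$
H_n\ge P(|g_0|\ge A+1)\,e^{\nu/2}\psi(A\nu).
$$

Hence $\psi(A\nu)=o(H_n)$. Letting $A\to\infty$ completes this case.

*Case 2: $\nu$ is bounded.* Now (ii) gives $n^{1/4}\rho_n\to0$. By (3),

$$
n^{1/4}\,\mathbb E[W;S\neq\emptyset]\lesssim\mathbb Ee^{|a|}\cdot\mathbb E\min\Big\{1,\frac{n^{1/4}\rho_n}{1\wedge\tau|g|}\Big\}\to0 .
$$

This suffices because $H_n\ge n^{-1/4}$.

*Necessity.* If (i) fails, then $\nu\gtrsim\tau\vee\log n$ along a subsequence, on which $P(|a|-B\tau|g|\ge L)\gtrsim1$. Lemma 3.2(b) gives $N(|S|=1)\gtrsim_PD_n$, while the total mass is $O_P(D_n)$.

If (ii) fails, then along a subsequence $\nu$ is bounded and $\log p_2\gtrsim\sqrt n$. There $H_n\le n^{-1/4}\mathbb Ee^{|a|/2}\lesssim n^{-1/4}$, so the total mass is $O_P(D_nn^{-1/4})$, and Lemma 3.2(c) applies.

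In either case, $\Pi(|S|=1\mid Y)\gtrsim_P1$ along the subsequence. □

### A.4. Proof of Theorem 3.4

Keep $E$, $\Sigma$ and $\zeta$ from Appendix A.1. For $J=J^*$ and a given gate, define

$$
M(\Gamma)=\Pi(J=J^*)\int_{\sigma\in\Sigma}\prod_{i=1}^n\ell_\theta(y_i,z_i,x_i,t_i)\,d\Pi(\zeta).
$$

Let $M_0$ be the same quantity for the degenerate gate $\delta\equiv0$. By (4) and (5),

$$
\mathbb E_*[M(\Gamma)1_E]\le CD_nW,\qquad\mathbb E_*[M_01_E]\le CD_n.\tag{7}
$$

The argument of Appendix A.2 with $\delta\equiv0$ and $f=1$ gives $M_0\gtrsim_PD_n$.

*Step 1.* We claim that if $\sqrt n\operatorname{ess\,sup}\pi_x\to0$ along a sequence of gates, then

$$
\mathbb E_*[|M(\Gamma)-M_0|1_E]=o(D_n).\tag{8}
$$

Let $\epsilon_0$ be the vector of control errors, and let $P^\perp$ project onto the orthogonal complement of the columns of $Z_0$. Let $F$ be the event that at least one of

$$
\big|\|P^\perp\epsilon_0\|/\sqrt{n_0}-1\big|,\quad\|(Z_0^TZ_0)^{-1}Z_0^T\epsilon_0\|,\quad|\mathrm{mean}_1(\epsilon)|,\quad\mathrm{mean}_1(\delta)
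$$

is undefined or exceeds $R'/\sqrt n$. Under either $\Gamma$ or the degenerate gate, $\limsup_nP(F)\to0$ as $R'\to\infty$.

On $E\cap F^c\cap\{|\Delta|\le R',\sigma\in\Sigma\}$, the bounds on $\hat\sigma$, $\hat\beta$ and $\mathrm{mean}_1(r)$ successively place $\sigma$, $\beta$ and $\alpha_2$ within $R''/\sqrt n$ of their true values, for a constant $R''$ depending on $R$ and $R'$. Let $\mathcal B$ be the set of $\zeta$ satisfying these three bounds and $|\Delta|\le R'$. By (4) and the sentence following it, the contribution of $\mathcal B^c$ to either expectation in (7) is at most

$$
CD_n\{P(F)+e^{-cR'^2}\},
$$

where $C$ does not depend on $R'$.

On $\mathcal B$, the $\chi^2$ divergence of the one-observation law under $\Gamma$ from that under $\delta\equiv0$ is

$$
\mathbb E[t\pi_x^2]\,(e^{\Delta^2/\sigma^2}-1)=o(1/n)
$$

uniformly. The total variation distance between the $n$-fold products therefore tends to zero uniformly. Since $\Pi(J=J^*,\zeta\in\mathcal B)=O(D_n)$, the contribution of $\mathcal B$ to (8) is $o(D_n)$. Letting $R'\to\infty$ proves the claim.

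*Step 2.* Fix $k$, and write $(a,\gamma_S)=\tau(g_0,g_1,\dots,g_k)$ with the $g_j$ fixed. By label symmetry, assume $g_0<0$. Put

$$
b=g_0+\max_{u\in\mathcal X_k}\sum_{j=1}^kg_ju_j .
$$

The maximum is nonnegative because $x$ is centered. Note that $\tau\to\infty$ and $L/\tau\to\kappa$.

If $b<-\kappa$, then $\sqrt n\operatorname{ess\,sup}\pi_x\le e^{L+\tau b}\to0$, and (8) applies.

If $b>-\kappa$, choose $b'\in(-\kappa,b)$. Then $w\gtrsim\pi(\tau b')$, so $\sqrt n\,w\to\infty$. Also $1-w\ge\frac12P(\sum_{j=1}^kg_jx_j\le0)>0$. Thus $W\to0$, and (7) gives $\mathbb E_*[M(\Gamma)1_E]=o(D_n)$.

By exchangeability, both conclusions are uniform over $|S|=k$. The first case and its mirror image have total prior probability $\omega_k$, and $b=-\kappa$ has probability zero.

*Step 3.* Apply dominated convergence, using (7) and the tightness of $|S|$ under the prior. The sets $\{J\ne J^*\}$ and $\{\sigma\notin\Sigma\}$ have mass $o_P(D_n)$ by Lemmas 3.1 and A.1. The size restriction removes sets $S$ of total prior probability $o(1)$. Hence

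$$
\sum_S\big|N(S)-M_0\,\Pi(S)\,\omega_{|S|}\big|=o_P(D_n).
$$

Since $M_0\gtrsim_PD_n$ and $\Pi(S=\emptyset)\,\omega_0\gtrsim1$, normalizing proves the first assertion. The others follow because $|S|$ is asymptotically Poisson$(\lambda)$ under the prior and $Q_n(j\in S)\lesssim q_\gamma$. □

### A.5. Proof of Theorem 3.5

By Lemmas 3.1 and 3.2(a), $N(S=\emptyset)$ has exact order $D_nH_n$ in probability.

*(a)* The second bound in (3), together with $W\le1$, gives

$$
W\le\frac{C|S|\sqrt{\log(np_2)}\,\psi^2(|a|)}{1\wedge\|\gamma\|}.
$$

Use $W\le1$ when $\tau|g|\le1/n$, and integrate this bound otherwise. Since $\mathbb E\psi^2(|a|)\ge n^{-1/2}$, we obtain

$$
\mathbb E[W;S\ne\emptyset]\lesssim(\log n)\sqrt{\log(np_2)}\;\mathbb E\psi^2(|a|).
$$

In the other direction, restricting Lemma 3.2(b) to $|g|\le1$ gives

$$
N(S\ne\emptyset)\gtrsim_PD_n\,\mathbb E\psi^2((|a|-B\tau)_+).
$$

For fixed $b\ge0$, $j\in\{1,2\}$ and $0<s<\infty$, Laplace's method with $|a|=u\log n$ shows that $\mathbb E\psi^j((|a|-b\tau)_+)=n^{-e_j+o(1)}$, where

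$$
e_j=\min_{0\le u\le1/2}\Big\{\frac{u^2}{2s}+\frac j2\Big(\frac12-u\Big)\Big\}=\begin{cases}j/4-j^2s/8,&s\le1/j,\\ 1/(8s),&s\ge1/j.\end{cases}
$$

The formula extends to $s=0$ because $n^{-1/4}\le\psi(u)\le n^{-1/4}e^{u/2}$. It extends to $s=\infty$ because then $P(|a|\ge L+b\tau)=n^{-o(1)}$. Finally, $e_2-e_1=\Lambda(s)$.

*(b)* The lower bound follows from Lemma 3.2(b), since $\psi^2\ge n^{-1/2}$ and $H_n\le1$. If $\nu\gtrsim\log n$, then $H_n\gtrsim1$. By (3), $W\le C|S|\rho_n$ when $\|\gamma\|\ge1\vee(|a|/c_1)$. Given $S\neq\emptyset$, the complementary event has prior probability $O(\nu/\tau)=O(n^{-1/2})$. Lemma 3.1 now gives the upper bound. □

### A.6. Proof of Proposition 3.6

In this proof, let $\zeta\in\mathbb R^{d'}$ collect all parameters of the true model, and let $\xi$ collect the remaining coefficients. Put

$$
D_n'=\Pi(I^*)\,\tau_\beta^{-d}\nu^{-1}\tau^{-|S^*|}n^{-d'/2}.
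$$

For $I=I^*$ and $\zeta$ near $\zeta^*$, we have $\chi^2(P_\theta,P_*)\le C\|\zeta-\zeta^*\|^2$. This is a direct calculation when $\delta$ is observed, and hiding $\delta$ cannot increase the divergence. By Cauchy–Schwarz, $\mathbb E_*\ell_\theta\ell_{\theta'}\le1+C\eta^2/n$ on the ball $\|\zeta-\zeta^*\|\le\eta/\sqrt n$. The argument of Appendix A.2 then gives $N(I=I^*)\gtrsim_PD_n'$.

By Lemma A.1 and label symmetry, it remains to bound the mass of models $I\supsetneq I^*$ on the part of $\Theta_n$ near $\theta^*$. Let $\Xi_n$ be the set of values of $\xi$ occurring there. On $\Xi_n$ we have $\|\xi\|\le b_n\to0$, and the contributions of $\xi$ to both linear predictors tend to zero in probability, uniformly.

The Fisher information for $\zeta$ at $\zeta^*$ is nonsingular. To see this, suppose that a directional score vanishes. The control arm and Condition 2 force its $\sigma$ and $\beta$ components to vanish. In the treated arm, the two distinct normal densities and their location derivatives are linearly independent. With Condition 2, this removes the remaining components.

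Truncating the score $\dot l$ at a high level therefore gives a bounded statistic $T$ with $\mathbb E_*[T\dot l^T]$ nonsingular. Let $\mu_\xi(\zeta)=\mathbb E_\theta T-\mathbb E_*T$. For $\sigma\in\Sigma$, the $\zeta$-derivative of the conditional density of $y$ is bounded in $L^1(dy)$. It is also continuous in $L^1(dy)$ as a function of $(\sigma,\alpha_1,\alpha_2)$ and the two linear predictors. Hence, for large $n$, the Jacobian of $\mu_\xi$ is close to $\mathbb E_*[T\dot l^T]$, uniformly over $\xi\in\Xi_n$ and a small fixed closed ball around $\zeta^*$. On this ball,

$$
\|\mu_\xi(\zeta)-\mu_\xi(\zeta')\|\ge c\|\zeta-\zeta'\|.
$$

If $\zeta_\xi$ minimizes $\|\mu_\xi\|$ on the ball, it follows that $\|\mu_\xi(\zeta)\|\ge c\|\zeta-\zeta_\xi\|/2$.

Let $E'$ be the event that the sample mean of $T$ is within $R/\sqrt n$ of $\mathbb E_*T$. It has probability at least $1-C/R^2$. Hoeffding's inequality gives $P_\theta^n(E')\le C_R\exp(-cn\|\zeta-\zeta_\xi\|^2)$, whose integral in $\zeta$ is $O(n^{-d'/2})$. Each included coordinate of $\xi$ has bounded prior density given $\sigma\in\Sigma$, and lies in $[-b_n,b_n]$. By (2), the mass in question has expectation on $E'$ at most

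$$
C_RD_n'\sum_{I\supsetneq I^*}\frac{\Pi(I)}{\Pi(I^*)}(Cb_n)^{|I\setminus I^*|}\le C_RD_n'(e^{Cb_n}-1)=o(D_n').\qquad\square
$$

### A.7. Proof of Lemma A.1

The first assertion uses the standard testing argument [6]. Let $Q=(np)^{A'}$. Consider the sieve on which $|J|+|S|\le m_n$ and all parameters, as well as $1/\sigma$, are bounded by $Q$. By Condition 3 and the Gaussian and inverse gamma tails, the omitted parameters of admissible model size have prior mass at most $(np)^{-A-1}$ for large $A'$.

On the sieve, $\mathrm{TV}(P_\theta,P_{\theta'})\le CQ\|\theta-\theta'\|_1$. Fix $\eta>0$. The part of the sieve at distance more than $\eta$ from $P_*$ is covered by $e^{O(m_n\log(np))}=e^{o(n)}$ balls of radius $\eta/4$ centered in that part.

For each center, choose a set whose probability exceeds its $P_*$-probability by $\eta$. Reject if the empirical frequency of one of these sets exceeds its $P_*$-probability by $\eta/2$. By Hoeffding's inequality, this test has size $o(1)$ and type II error at most $e^{-n\eta^2/8}$. Now (2) and Markov's inequality give the claim for fixed $\eta$, and a diagonal argument gives $\eta_n\to0$.

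Next take any sequence with $\mathrm{TV}(P_\theta,P_*)\to0$. The total variation distance between the conditional laws of $y$ tends to zero in probability. In the control arm these laws are normal, so $\sigma\to\sigma^*$ and $z^T(\beta-\beta^*)\to0$ in probability. Condition 2 then gives $\|\beta-\beta^*\|\to0$.

Suppose that $\alpha_1^*\ne\alpha_2^*$. Considering $y-z^T\beta^*$ in the treated arm shows that

$$
wN(\alpha_1,\sigma^{*2})+(1-w)N(\alpha_2,\sigma^{*2})
$$

converges to the corresponding true mixture. By characteristic functions, the mixing distributions converge weakly. Since $0<w^*<1$, we have $\alpha_j\to\alpha_j^*$ after relabeling.

Convergence of the conditional laws now gives $\pi_x-\pi_x^*\to0$ in probability. Since $\pi_x^*$ is bounded away from zero and one, $a-a^*+x^T(\gamma-\gamma^*)\to0$ in probability. Condition 2 completes the proof. □

### A.8. Proof of Lemma A.2

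For $S=\emptyset$, use $w(1-w)\ge e^{-|a|}/4$. Otherwise, assume $a\le0$ by symmetry, and put $V=x^T\gamma/\|\gamma\|$. Then $\mathbb EV=0$, $|V|\le B\sqrt k$, and $\mathbb EV_+=\mathbb E|V|/2\ge2c_1$. Therefore

$$
P(V\ge c_1)\ge\frac{c_1}{B\sqrt k},
$$

and the same holds for $-V$.

Let $h=c_1\|\gamma\|$, so that $\pi(a+h)\ge e^{-U}/2$. We have $w\ge P(V\ge c_1)\,\pi(a+h)$ and $1-w\ge P(V\le-c_1)/2$. Hence $w(1-w)\ge ce^{-U}/k$, which gives the first bound in (3).

For the second bound, the variable $V\{\pi_x-\pi(a)\}$ is nonnegative, so

$$
\sqrt k\,K\ge\mathrm{Cov}(V,\delta)=\mathbb E\big[V\{\pi_x-\pi(a)\}\big]\ge c_1P(V\ge c_1)\{\pi(a+h)-\pi(a)\}.
$$

Since $\pi(a+h)-\pi(a)=\pi(a+h)\{1-\pi(a)\}(1-e^{-h})$ and $\pi(a)\le1/2$, we obtain $K\ge c(1\wedge\|\gamma\|)e^{-U}/k$.

Finally, $\psi(U)\le\psi(|a|)$ and $a$ is independent of $S$, so $\mathbb EW\lesssim H_n$. □
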